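# Regularized Distance Metric Learning: A Short Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalization bound of Jin, Wang and Zhou for metric learning with a Frobenius norm regularizer. The argument is one induction over disjoint pairs of examples, and it imports only Hoeffding's lemma for a single bounded random variable. It yields the bound with the constants originally stated, and shows that (i) the dimension-dependent term can be deleted, and (ii) the loss function need not be convex.

## 1 Introduction

Supervised metric learning fits a distance to pairs of labeled examples. These pairs are dependent even when the examples are independent, which complicates the study of the generalization error. Jin, Wang and Zhou [7, Theorem 4] bounded this error for the Frobenius norm regularizer. Their theorem is the subject of this paper.

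The closest existing analyses fall into two groups. The first uses algorithmic stability [2]. The proof in [7] bounds the perturbation of the minimizer through Bregman divergences, bounds its trace, controls the mean and the bounded differences of the estimation error, and applies McDiarmid's inequality [10]. Deeper moment inequalities give sharper stability rates, for pairwise losses [9] and for ordinary ones [12]. The second group uses uniform convergence. Cao, Guo and Ying [3] confine the minimizer to a ball and apply McDiarmid's inequality, a reduction to disjoint pairs, symmetrization with a ghost sample, and the contraction principle [8]. Their bound, for the hinge loss with a learned offset, is already free of the dimension, but it does not imply the inequality of [7]. Further bounds appear in [1, 15].

Our proof is closest to [3], from which we keep the ball and the disjoint pairs. We replace the separate stages of concentration, symmetrization and contraction by one induction, based on an elementary inequality for a single pair. The resulting proof is simpler in that (a) unlike [7], it never compares the minimizers of two training sets and needs no convex analysis of the objective, and (b) unlike [3], it has no ghost sample and invokes neither McDiarmid's inequality nor the contraction principle. The underlying ideas are classical, and we credit them where they are used. Our contribution is to merge them into one short argument that reaches the constants stated in [7].

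## 2 Regularized Distance Metric Learning

Let $\mathcal D=\{z_i=(x_i,y_i)\}_{i=1}^n$, with $n\ge2$, be i.i.d. labeled examples, where $x_i\in\mathbb R^d$ and $|x_i|_2\le R$. For two examples $z=(x,y)$ and $z'=(x',y')$ and any $d\times d$ matrix $A$, put

$$X=(x-x')(x-x')^\top,\qquad V(A,z,z')=g\big(\pm[1-\langle A,X\rangle]\big),$$

where $\langle A,X\rangle=\operatorname{tr}(A^\top X)$ and the sign is $+$ exactly when $y=y'$. The empirical loss and the true loss are

$$I_{\mathcal D}(A)=\frac{2}{n(n-1)}\sum_{i<j}V(A,z_i,z_j),\qquad I(A)=\mathbb E\,V(A,z,z'),$$

with $z,z'$ independent examples. The learned metric $A_{\mathcal D}$ is any solution of

$$\min_A\Big\{\tfrac12|A|_F^2+C\,I_{\mathcal D}(A)\;:\;A\succeq0,\ \operatorname{tr}(A)\le\eta(d)\Big\},\tag{1}$$

where

- $C>0$ and $\eta(d)\ge0$ are fixed parameters.
- $g:\mathbb R\to[0,\infty)$ is an $L$-Lipschitz loss, and we take $L,R>0$. We write $g_0=\sup_{z,z'}V(0,z,z')$.

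Convexity of $g$ is assumed in [7] but not here. Nonnegativity is implicit in [7], and Appendix B shows that the theorem is false without it.

## 3 Generalization Error

Write $\Delta(A)=I(A)-I_{\mathcal D}(A)$ and $K=CL^2R^4$. Theorem 4 of [7] states that, with probability at least $1-\delta$,

$$\Delta(A_{\mathcal D})\le\frac{32K}{n}+\big(32K+4Ls(d)+2g_0\big)\sqrt{\frac{\ln(2/\delta)}{2n}},\tag{2}$$

where $s(d)=\min\big(\sqrt{2dg_0C},\eta(d)\big)$.

Since $|X|_F=|x-x'|_2^2$ and $\mathbb E|x-x'|_2^2=2\mathbb E|x|_2^2-2|\mathbb Ex|_2^2$, we have

$$|X|_F\le4R^2,\qquad \mathbb E|X|_F\le2R^2,\qquad\text{and hence}\qquad\mathbb E|X|_F^2\le8R^4.\tag{3}$$

We first bound $\Delta$ on a ball of given radius, and then find the radius that suits (1).

### 3.1 Generalization Error Bound for a Given Radius

Fix $r>0$. All maxima in this subsection and in Appendix A are over the ball $\{A:|A|_F\le r\}$. They are maxima of continuous functions on a compact set, so they are attained and measurable. We use the following standard fact [6].

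**Theorem 1.** *(Hoeffding's lemma) If a random variable $Y$ takes values in an interval of length $M$, then $\mathbb Ee^{\lambda Y}\le\exp(\lambda\mathbb EY+\lambda^2M^2/8)$ for all $\lambda>0$.*

The key step trades the centered loss of one pair for a random linear function. Its use of a maximum over two points comes from the proof of the contraction principle [8, 11].

**Lemma 1.** *Let $f(A)=V(A,z,z')$ for independent examples $z,z'$, and let $\xi=\pm2LX$ with an independent fair sign. For every fixed continuous function $u$ on the ball,*

$$\mathbb E\max_A\,[u(A)+I(A)-f(A)]\le\mathbb E\max_A\,[u(A)+\langle A,\xi\rangle].$$

*Proof.* Split $u+I-f$ as $(u/2+I)+(u/2-f)$. Since $I=\mathbb Ef$, we have $\max(u/2+I)\le\mathbb E\max(u/2+f)$. The left side is therefore at most

$$\mathbb E\max_{A,B}\Big[\frac{u(A)+u(B)}2+f(A)-f(B)\Big]\le\mathbb E\max_{A,B}\Big[\frac{u(A)+u(B)}2+L\,|\langle A-B,X\rangle|\Big].$$

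By the symmetry between $A$ and $B$, the absolute value can be dropped. The last maximum then equals

$$\tfrac12\max_A\,[u(A)+2L\langle A,X\rangle]+\tfrac12\max_B\,[u(B)-2L\langle B,X\rangle],$$

whose expectation is the right side. $\square$

Applying Theorem 1 and Lemma 1 to one pair after another gives the bound on the ball.

**Theorem 2.** *For $0<\delta<1$, with probability at least $1-\delta$,*

$$\max_{|A|_F\le r}\Delta(A)\le\frac{8LR^2r+(g_0+4LR^2r)\sqrt{\ln(1/\delta)}}{\sqrt{n-1}}.\tag{4}$$

The induction is carried out in Appendix A.

### 3.2 Generalization Error for the Learned Metric

The norm of a regularized minimizer is controlled by the Lipschitz constant of the empirical loss, as is familiar from support vector machines [14]. Here, averaging over pairs makes that constant about half of its worst value $4LR^2$ for a single pair.

**Proposition 1.** *In the Frobenius norm, $I$ is $2LR^2$-Lipschitz and $I_{\mathcal D}$ is $G$-Lipschitz, where $G=2LR^2\,n/(n-1)$. Moreover, $|A_{\mathcal D}|_F\le CG$.*

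*Proof.* The function $V(\cdot,z,z')$ is $L|x-x'|_2^2$-Lipschitz. The first two claims thus follow from (3) and from

$$\sum_{i<j}|x_i-x_j|_2^2=n\sum_i|x_i|_2^2-\Big|\sum_ix_i\Big|_2^2\le n^2R^2.$$

For $0<\theta<1$, the matrix $\theta A_{\mathcal D}$ is feasible in (1), so

$$\tfrac12(1-\theta^2)|A_{\mathcal D}|_F^2\le C\big[I_{\mathcal D}(\theta A_{\mathcal D})-I_{\mathcal D}(A_{\mathcal D})\big]\le CG(1-\theta)|A_{\mathcal D}|_F.$$

Divide by $1-\theta$ and let $\theta\to1$. $\square$

Theorem 2 and Proposition 1 together give the main result.

**Theorem 3.** *Let $0<\delta<1$. With probability at least $1-\delta$, every solution $A_{\mathcal D}$ of (1) satisfies*

$$I(A_{\mathcal D})-I_{\mathcal D}(A_{\mathcal D})\le\frac{32CL^2R^4}{n}+\big(32CL^2R^4+2g_0\big)\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{5}$$

*In particular, (2) holds.*

*Proof.* Take $r=2CLR^2\sqrt{1-1/n}$ and $t=\ln(1/\delta)$. By Proposition 1, $\Delta$ is $6LR^2$-Lipschitz, and the distance from $A_{\mathcal D}$ to the ball of radius $r$ is at most

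$$CG-r=2CLR^2\Big(\frac1{n-1}+\frac{1/n}{1+\sqrt{1-1/n}}\Big)\le2CLR^2\Big(\frac2n+\frac2{3n}\Big)=\frac{16CLR^2}{3n}.$$

Hence, on the event (4),

$$\Delta(A_{\mathcal D})\le\frac{32K}n+\frac{8K(2+\sqrt t)}{\sqrt n}+g_0\sqrt{\frac t{n-1}}.$$

By the Cauchy–Schwarz inequality and $4/7<\ln2$,

$$(2+\sqrt t)^2\le(7+1)\big(\tfrac47+t\big)\le8\ln(2/\delta).$$

Together with $1/(n-1)\le2/n$, this gives (5). $\square$

**Remark** The bound (5) involves neither $d$ nor $\eta(d)$. The proof uses only that the feasible set is preserved by shrinking toward $0$, so the trace constraint may be omitted. Note also that substituting the stability constant $\kappa=32K$ of [7] into Theorem 2 of that paper gives $64K$ in both places where (2) has $32K$. The proof above establishes the smaller, stated constant.

## 4 Conclusion

We have derived the generalization bound of [7] from an inequality for one pair of examples, an induction, and a bound on the norm of the learned metric. The proof keeps the stated constants, and shows that the bound holds (i) without its dimension-dependent term, and (ii) for every nonnegative Lipschitz loss.

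## Appendix A: Proof of Theorem 2

The induction below follows the exponential moment method of [6, 10]. Its potential $\Phi_k$, which fills in for unrevealed data with random signs, is modeled on random playout in online learning [13]. The average over permutations is due to Hoeffding [6], and was applied to suprema in [3, 4].

*Proof.* Let $N=\lfloor n/2\rfloor$ and $f_k(A)=V(A,z_{2k-1},z_{2k})$ for $1\le k\le N$. These functions are i.i.d. with mean $I$. By (3), on the ball they take values in $[0,M]$, where $M=g_0+4LR^2r$. Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$, independent of $\mathcal D$, and define

$$\Phi_k(u)=\mathbb E_\xi\max_A\,[u(A)+\langle A,\xi_1+\dots+\xi_k\rangle].$$

Fix $\lambda>0$. We claim that for $0\le k\le N$ and every fixed continuous $u$,

$$\mathbb E\exp\Big(\lambda\max\Big[u+\sum_{i\le k}(I-f_i)\Big]\Big)\le\exp\Big(\lambda\Phi_k(u)+\frac{k\lambda^2M^2}8\Big).\tag{6}$$

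For $k=0$ the two sides agree. For $k\ge1$, condition on $f_k$ and apply the case $k-1$ to $u+I-f_k$. This bounds the left side by

$$e^{(k-1)\lambda^2M^2/8}\;\mathbb Ee^{\lambda Y},\qquad Y=\Phi_{k-1}(u+I-f_k).$$

Since $0\le f_k\le M$, the variable $Y$ lies between $\Phi_{k-1}(u+I)-M$ and $\Phi_{k-1}(u+I)$. Lemma 1, applied with $\xi_1,\dots,\xi_{k-1}$ held fixed, gives $\mathbb EY\le\Phi_k(u)$. Theorem 1 now yields (6).

If we average $\sum_{i\le N}(I-f_i)$ over all permutations of the sample, we obtain $N\Delta$. Each permuted sample has the law of $\mathcal D$, and the map $h\mapsto e^{\lambda\max h}$ is convex. So Jensen's inequality and (6) with $u=0$ give

$$\mathbb E\exp(\lambda N\max\Delta)\le\exp\big(\lambda\Phi_N(0)+N\lambda^2M^2/8\big).$$

By Markov's inequality with $\lambda=M^{-1}\sqrt{8\ln(1/\delta)/N}$, with probability at least $1-\delta$,

$$\max\Delta\le\frac{\Phi_N(0)}N+M\sqrt{\frac{\ln(1/\delta)}{2N}}.$$

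Finally, the $\xi_i$ are independent and centered, and $\mathbb E|\xi|_F^2\le32L^2R^4$ by (3). Therefore

$$\frac{\Phi_N(0)}N=\frac rN\,\mathbb E|\xi_1+\dots+\xi_N|_F\le r\sqrt{\frac{\mathbb E|\xi|_F^2}N}\le\frac{8LR^2r}{\sqrt{2N}}.$$

Since $2N\ge n-1$, (4) follows. $\square$

## Appendix B: Why the Loss Must Be Nonnegative

This appendix is not used in the proof. Take the convex loss $g(v)=-v$, so that $L=g_0=1$. Let every $x$ be $0$, take $R=1$, and let three labels have probabilities $3/4$, $1/8$ and $1/8$.

Then $V=1-2\cdot\mathbf 1[y=y']$ for every $A$, and $\mathbb E[V\mid y]$ has variance $75/256$. For a bounded symmetric kernel $V$, the centered pair average multiplied by $\sqrt n$ is asymptotically normal with variance $4\operatorname{Var}(\mathbb E[V\mid z])$ [5]. So $\sqrt n\,\Delta(A_{\mathcal D})$ converges in law to a centered normal variable with variance $75/64$.

The right side of (2), multiplied by $\sqrt n$, tends to $c\sqrt{2\ln(2/\delta)}$, where $c=1+16C+2s(d)$. Choose $C$ so small that $c^2<75/64$. The limiting probability that (2) fails is then $\delta^{64c^2/75+o(1)}$ as $\delta\to0$, which exceeds $\delta$ for small $\delta$.
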